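# THE MODIFIED POPOV SUBGRADIENT EXTRAGRADIENT METHOD IN BANACH SPACES: A SHORT PROOF OF A CORRECTED THEOREM AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunthrayuth, ur Rehman and Kumam stated that their self-adaptive Popov method converges weakly to a solution of any solvable variational inequality with a pseudo-monotone Lipschitz mapping. Their setting is a 2-uniformly convex and uniformly smooth Banach space whose duality mapping is weakly sequentially continuous. We show that this statement is false, already in a separable Hilbert space. Under the same hypotheses, and for a wider range of the stepsize parameter, we give a short proof that the stated conclusion has exactly one obstruction: a subsequence of iterates that converges weakly to a non-solution while the values of the mapping tend to zero. The obstruction is absent if the mapping is also monotone or sequentially weakly continuous, or if the space is finite-dimensional. The convergence proof uses a single inequality, tested at three points.

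**Keywords.** Popov's method; Variational inequality; Pseudo-monotone mapping; Weak convergence; Counterexample.

## 1. INTRODUCTION

Consider a real Banach space $E$ with dual $E^*$, a nonempty closed convex set $C\subset E$ and a mapping $A:E\to E^*$. Write $\langle x,f\rangle=f(x)$. The *variational inequality problem* asks for a point $z\in C$ with

$$\langle x-z,Az\rangle\ge 0,\quad\forall x\in C. \tag{1.1}$$

We write $VI(C,A)$ for the set of such points.

For a monotone $L$-Lipschitz mapping on a Euclidean space, the classical approach to (1.1) is the *extragradient method* of Korpelevich [1],

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n), \tag{1.2}$$

where $P_C$ is the metric projection. Each step costs two projections and two values of $A$. Popov [2] saved one value of $A$ by reusing the previous one:

$$y_n=P_C(x_n-\lambda Ay_{n-1}),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n). \tag{1.3}$$

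Censor, Gibali and Reich [3] made the second projection in (1.2) explicit by enlarging $C$ to a half-space. Malitsky and Semenov [4] did the same for (1.3).

Sunthrayuth, ur Rehman and Kumam [5] carried the method of [4] over to Banach spaces, with a stepsize rule that does not involve $L$. Their main theorem [5, Theorem 3.5] asserts weak convergence to a solution for pseudo-monotone Lipschitz mappings, under assumptions (A1)–(A4) of Section 3. Related results for pseudo-monotone and quasimonotone mappings, such as those of Vuong [6, 7], Liu and Yang [8], and Wang, Liu and Yang [9], require some weak continuity of $A$ or weak lower semicontinuity of $\|A(\cdot)\|$. No such condition appears in [5].

Our aim was a simpler proof of [5, Theorem 3.5]. **That theorem is false as stated, so it cannot be proved at its stated strength.** We prove the following instead.

- Under (A1)–(A4) alone, the method converges weakly to a solution if and only if there is no subsequence with $y_{n_k}\rightharpoonup z\notin VI(C,A)$ and $\|Ay_{n_k}\|\to0$ (Theorem 3.4). This holds for $0<\mu<\sqrt2/(3\delta)$, where $\mu$ is the stepsize parameter and $\delta$ is the constant of Lemma 2.4. The range in [5] is the smaller interval $0<\mu<(\sqrt2-1)/\delta$.
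- No such subsequence exists if, in addition, $A$ is monotone or $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous on $C$ (Corollary 3.5).
- For every $\mu>0$ there is a problem in a separable Hilbert space that satisfies (A1)–(A4), and for which the iterates from a suitable initialization have no weak limit (Theorem 4.1). We know of no earlier example of this kind.

The convergence proof draws on known ideas. The inequality of Lemma 3.2 is of the standard mirror-prox type [10]. For Popov's method in finite dimensions, see Hsieh, Iutzeler, Malick and Mertikopoulos [11] and Orabona [12, Lemma 4]. The estimate obtained from it at $u=y_n$ is the usual stability bound for two proximal steps with a common center [10]. The widening of the range of $\mu$ parallels the passage from Popov's stepsize bound $1/(3L)$ to the bound $1/(2L)$ in [11]. The alternative in Lemma 3.3 is essentially present in [8, 9], and the uniqueness of the weak limit is Opial's argument [13].

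The simplification is that Lemma 3.2 supplies every estimate on the iterates. We need neither the tuned Young inequality nor the variable Lyapunov weights of [5], and we do not use uniform continuity of the duality mapping or its inverse. One fixed ball replaces the sequences of perturbed test points used in [5, 6, 9].

Section 2 collects the standard facts we need. Section 3 contains the convergence proof and Section 4 the counterexample.

## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The *duality mapping* of $E$ is

$$Jx=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$

Throughout, $E$ is 2-uniformly convex and uniformly smooth. That is, its modulus of convexity is at least $c\varepsilon^2$ for some $c>0$, and its modulus of smoothness is $o(t)$ as $t\to0$. Such a space is reflexive, and $J$ is a single-valued bijection of $E$ onto $E^*$ [14].

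**Definition 2.1.** A mapping $A:E\to E^*$ is *monotone* if $\langle y-x,Ay-Ax\rangle\ge0$ for all $x,y\in E$. It is *pseudo-monotone* if, for all $x,y\in E$,

$$\langle y-x,Ax\rangle\ge0\implies\langle y-x,Ay\rangle\ge0.$$

**Definition 2.2.** [15] Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For a nonempty closed convex set $K\subset E$, the *generalized projection* $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ over $K$.

Expanding the definition gives, for all $x,y,z\in E$,

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{2.1}$$

We quote two results, both of which already underlie the formulation of the algorithm.

**Lemma 2.3.** [15] *If $K\subset E$ is nonempty, closed and convex and $z=\Pi_Kx$, then $\langle u-z,Jz-Jx\rangle\ge0$ for all $u\in K$.*

**Lemma 2.4.** [16] *There is $\delta\ge1$ such that $\|x-y\|^2\le\delta\,\phi(x,y)$ for all $x,y\in E$.*

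In a Hilbert space, $J=I$, $\phi(x,y)=\|x-y\|^2$ and $\Pi_K=P_K$, and one may take $\delta=1$.

## 3. MAIN RESULT

The hypotheses of [5] are as follows.

- **(A1)** $E$ is a real 2-uniformly convex and uniformly smooth Banach space, and $C\subset E$ is nonempty, closed and convex.
- **(A2)** $A:E\to E^*$ is pseudo-monotone and $L$-Lipschitz.
- **(A3)** $Jv_k\rightharpoonup^* Jv$ whenever $v_k\rightharpoonup v$ in $E$.
- **(A4)** $VI(C,A)\neq\emptyset$.

The algorithm below is that of [5], in different notation. We omit its stopping test and let the iteration run indefinitely.

---

**Algorithm 1**

**Step 0.** Choose $\mu,\lambda_0,\lambda_1>0$ and $x_0,y_0\in C$. Put $x_1=\Pi_CJ^{-1}(Jx_0-\lambda_0Ay_0)$ and $n=1$.

**Step 1.** Compute

$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAy_{n-1}),\\ T_n=\{x\in E:\langle x-y_n,Jx_n-\lambda_nAy_{n-1}-Jy_n\rangle\le0\},\\ x_{n+1}=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n).\end{cases}$$

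**Step 2.** With

$$s_n=\langle x_{n+1}-y_n,Ay_{n-1}-Ay_n\rangle,\qquad q_n=2\|x_{n+1}-y_n\|^2+\|y_n-y_{n-1}\|^2,$$

set

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu q_n}{2\sqrt2\,s_n}\right\}&\text{if }s_n>0,\\ \lambda_n&\text{otherwise.}\end{cases} \tag{3.1}$$

Increase $n$ by one and return to Step 1.

---

We abbreviate

$$\alpha_n=\phi(y_n,x_n),\qquad\beta_n=\phi(x_{n+1},y_n),\qquad e_n=2\lambda_ns_n.$$

**Lemma 3.1.** *Under (A1) and (A2), we have $\min\{\lambda_n,\mu/L\}\le\lambda_{n+1}\le\lambda_n$ for $n\ge1$. In particular, $\{\lambda_n\}$ has a positive limit.*

*Proof.* We have $2\sqrt2\,s_n\le2\sqrt2L\|x_{n+1}-y_n\|\|y_n-y_{n-1}\|\le Lq_n$. So the fraction in (3.1) is at least $\mu/L$. ∎

**Lemma 3.2.** *Under (A1) and (A2), for all $n\ge1$ and $u\in C$,*

$$\phi(u,x_{n+1})+\alpha_n+\beta_n+2\lambda_n\langle y_n-u,Ay_n\rangle\le\phi(u,x_n)+e_n. \tag{3.2}$$

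*Proof.* Lemma 2.3, applied to $y_n$, shows that $u\in T_n$. Use (2.1) twice, and then Lemma 2.3 for $x_{n+1}$ together with $x_{n+1}\in T_n$:

$$\begin{aligned}\phi(u,x_n)-\phi(u,x_{n+1})-\alpha_n-\beta_n&=2\langle u-x_{n+1},Jx_{n+1}-Jx_n\rangle+2\langle x_{n+1}-y_n,Jy_n-Jx_n\rangle\\&\ge2\lambda_n\langle x_{n+1}-u,Ay_n\rangle-2\lambda_n\langle x_{n+1}-y_n,Ay_{n-1}\rangle\\&=2\lambda_n\langle y_n-u,Ay_n\rangle-e_n.\qquad∎\end{aligned}$$

**Lemma 3.3.** *Assume (A1) and (A2). Let $u_k\in C$ and $u_k\rightharpoonup z$, and suppose that*

$$\limsup_{k\to\infty}\langle u_k-u,Au_k\rangle\le0,\quad\forall u\in C. \tag{3.3}$$

*Then $z\in VI(C,A)$ or $\|Au_k\|\to0$. If $A$ is monotone, then $z\in VI(C,A)$.*

*Proof.* Since $C$ is weakly closed, $z\in C$. Suppose that $z\notin VI(C,A)$, and take $w\in C$ with $\langle z-w,Az\rangle>0$. By continuity, for small $t\in(0,1]$ the point $u=z+t(w-z)\in C$ satisfies

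$$\lim_{k\to\infty}\langle u_k-u,Au\rangle=\langle z-u,Au\rangle=t\langle z-w,Au\rangle>0.$$

For monotone $A$, this already contradicts (3.3).

In general, $\{u_k\}$ is bounded and $A$ is continuous at $u$. Hence there are $r>0$ and $k_0$ such that $\langle u_k-v,Av\rangle\ge0$ whenever $\|v-u\|\le r$ and $k\ge k_0$. Pseudo-monotonicity gives $\langle u_k-v,Au_k\rangle\ge0$ for these $v$ and $k$. Taking the infimum over $v$, we get

$$r\|Au_k\|\le\langle u_k-u,Au_k\rangle,\quad\forall k\ge k_0.$$

By (3.3), $\|Au_k\|\to0$. ∎

**Theorem 3.4.** *Assume (A1)–(A4) and $0<\mu<\frac{\sqrt2}{3\delta}$. For the sequences generated by Algorithm 1, exactly one of the following holds:*

*(i) $\{x_n\}$ converges weakly to a point of $VI(C,A)$;*

*(ii) some subsequence satisfies $y_{n_k}\rightharpoonup z\notin VI(C,A)$ and $\|Ay_{n_k}\|\to0$.*

*Proof.* Fix $\rho$ with $3\delta\mu/\sqrt2<\rho<1$. Rule (3.1) gives $e_n\le\frac{\mu\lambda_n}{\sqrt2\lambda_{n+1}}q_n$, and $\lambda_n/\lambda_{n+1}\to1$ by Lemma 3.1. Thus $3\delta e_n\le\rho q_n$ for all large $n$, and we consider only such $n$. We use (3.2) three times.

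*First, take $u=y_n$.* Then (3.2) reads $\phi(y_n,x_{n+1})+\beta_n\le e_n$, so $2\|x_{n+1}-y_n\|^2\le\delta e_n$ by Lemma 2.4. Consequently,

$$3\delta e_n\le\rho q_n\le\delta e_n+\rho\|y_n-y_{n-1}\|^2\le\delta e_n+2\rho\delta(\alpha_n+\beta_{n-1}).$$

The last step uses $\|y_n-y_{n-1}\|^2\le2\|y_n-x_n\|^2+2\|x_n-y_{n-1}\|^2$ and Lemma 2.4. Hence

$$0\le e_n\le\rho(\alpha_n+\beta_{n-1}). \tag{3.4}$$

*Second, take $u=p\in VI(C,A)$.* Pseudo-monotonicity gives $\langle y_n-p,Ay_n\rangle\ge0$. By (3.2) and (3.4),

$$\phi(p,x_{n+1})+\beta_n\le\phi(p,x_n)+\beta_{n-1}-(1-\rho)(\alpha_n+\beta_{n-1}).$$

So the nonnegative sequence $\phi(p,x_n)+\beta_{n-1}$ converges, and $\alpha_n,\beta_n,e_n\to0$. In particular, $\ell(p)=\lim_n\phi(p,x_n)$ exists. By Lemma 2.4, $\{x_n\}$ is bounded, $x_n-y_n\to0$ and $x_{n+1}-y_n\to0$. This also shows that (i) and (ii) exclude each other.

*Third, take any $u\in C$.* Let $x_{n_k}\rightharpoonup z$. The difference $\phi(u,x)-\phi(p,x)=\|u\|^2-\|p\|^2-2\langle u-p,Jx\rangle$ is weakly sequentially continuous in $x$ by (A3). Therefore

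$$\lim_{k\to\infty}\phi(u,x_{n_k})=\ell(p)+\phi(u,z)-\phi(p,z). \tag{3.5}$$

Since also $x_{n_k+1}\rightharpoonup z$, the sequence $\phi(u,x_{n_k+1})$ has the same limit. Now (3.2), $e_n\to0$ and Lemma 3.1 yield (3.3) for $u_k=y_{n_k}\rightharpoonup z$.

Suppose that (ii) fails. By Lemma 3.3, every weak sequential cluster point of $\{x_n\}$ is then a solution. For two such points $z$ and $z'$, formula (3.5) with $p=z$ and $u=z'$ gives $\ell(z')-\ell(z)=\phi(z',z)\ge0$. By symmetry $\ell(z')=\ell(z)$, so $\phi(z',z)=0$ and $z'=z$. As $\{x_n\}$ is bounded and $E$ is reflexive, (i) follows. ∎

**Corollary 3.5.** *Assume (A1)–(A4), $0<\mu<\frac{\sqrt2}{3\delta}$, and*

- **(A5)** *if $u_k\in C$, $u_k\rightharpoonup z$ and $\|Au_k\|\to0$, then $z\in VI(C,A)$.*

*Then $\{x_n\}$ converges weakly to a point of $VI(C,A)$. Under (A1) and (A2), condition (A5) holds in each of the following cases:*

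*(a) $A$ is monotone;*

*(b) $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous on $C$;*

*(c) $A$ is sequentially weak-to-weak continuous on $C$;*

*(d) $E$ is finite-dimensional.*

*Proof.* Condition (A5) rules out alternative (ii) of Theorem 3.4. Now let $u_k\in C$, $u_k\rightharpoonup z$ and $\|Au_k\|\to0$. Then (3.3) holds, so Lemma 3.3 settles case (a). In case (b), $z\in C$ and $Az=0$, so $z$ is a solution. Cases (c) and (d) are instances of (b). ∎

## 4. A COUNTEREXAMPLE

We now show that alternative (ii) does occur. The mapping will be a positive scalar function times a skew linear operator. The scalar factor decays along the iterates, which then follow a rotation forever. The rotation has a continuous spectral part, and this keeps the iterates apart in norm. The factor can therefore be extended to a Lipschitz function that is positive everywhere.

**Theorem 4.1.** *For every $\mu>0$ there are a separable real Hilbert space $H$, a pseudo-monotone Lipschitz mapping $A:H\to H$ with $VI(H,A)=\{0\}$, and points $x_0,y_0\in H$ with the following property. The sequence $\{x_n\}$ generated by Algorithm 1, with $C=E=H$ and $\lambda_0=\lambda_1=1$, does not converge weakly, and none of its weak cluster points is a solution.*

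Assumptions (A1)–(A4) all hold in this situation, so Theorem 4.1 refutes [5, Theorem 3.5].

*Proof.* **Step 1. The space.** Let $\nu$ be the probability measure on $[0,1]$ that is the average of Lebesgue measure and the unit mass at $1$. Let $H$ be the complex space $L^2(\nu)$ with the real inner product $\langle x,y\rangle=\operatorname{Re}\int x\bar y\,d\nu$. Evaluation at $1$ is continuous, since $|x(1)|\le\sqrt2\|x\|$. Define

$$(Rx)(\omega)=i\omega\,x(\omega),\qquad(U(t)x)(\omega)=e^{it\omega}x(\omega).$$

Then $R$ is injective, $\|R\|\le1$ and $\langle x,Rx\rangle=0$ for all $x$. The operators $U(t)$ form a group of isometries.

Let $y_0$ be the constant function $1$, and put $m(t)=\min\{1,t\}$. For $t>0$,

$$\|U(t)-I-tR\|\le\frac{t^2}{2},\qquad\|U(t)-I\|\le2m(t),\qquad\|(U(t)-I)y_0\|\ge\frac{m(t)}{3}. \tag{4.1}$$

The first two bounds hold pointwise for $e^{it\omega}$. For the third, the Lebesgue part of $\nu$ gives

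$$\|(U(t)-I)y_0\|^2\ge1-\frac{\sin t}{t}.$$

The right side is at least $t^2/6-t^4/120\ge t^2/9$ for $t\le1$, and at least $1-\sin1>1/9$ for $t\ge1$.

**Step 2. The orbit.** Fix $N\ge\max\{432,13/\mu\}$ and put

$$h_n=\frac1{n+N},\qquad t_n=\sum_{j=0}^{n-1}h_j.$$

Note that $h_n-h_{n+1}=h_nh_{n+1}$ and $t_n\to\infty$. Define $x_0=y_0-h_0Ry_0$ and

$$x_{n+1}=x_n+h_nRy_n,\qquad y_{n+1}=x_{n+1}+h_nRy_n,\qquad n\ge0. \tag{4.2}$$

Eliminating $x_n$ gives

$$y_{n+1}=y_n+h_nRy_n+Rr_n,$$

where $r_0=0$ and $r_n=h_ny_n-h_{n-1}y_{n-1}$ for $n\ge1$. Put $w_n=U(-t_n)y_n$. We claim that

$$\|y_n\|\le2\quad\text{and}\quad\|w_k-w_n\|\le12(h_n-h_k),\qquad0\le n\le k. \tag{4.3}$$

Suppose that $\|y_j\|\le2$ for $j\le n$, as is true for $n=0$. We have $\|y_1-y_0\|\le h_0\le7h_1$. If $n\ge2$, then $\|y_n-y_{n-1}\|\le4h_{n-1}+2h_{n-2}\le7h_n$. So if $n\ge1$,

$$\|r_n\|\le h_n\|y_n-y_{n-1}\|+2(h_{n-1}-h_n)\le10h_n^2,$$

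and the bound $\|r_n\|\le10h_n^2$ is trivial for $n=0$. By (4.1),

$$\|w_{n+1}-w_n\|=\|y_{n+1}-U(h_n)y_n\|\le h_n^2+10h_n^2\le12(h_n-h_{n+1}).$$

Summing these bounds up to $n$ gives $\|y_{n+1}\|=\|w_{n+1}\|\le1+12h_0\le2$. Induction now proves (4.3).

**Step 3. Separation.** Let $n<k$ and $\tau=t_k-t_n$. Since $h_n-h_k=\sum_{j=n}^{k-1}h_jh_{j+1}\le h_0\tau$ and $h_n-h_k\le h_0$, we have

$$h_n-h_k\le h_0m(\tau). \tag{4.4}$$

Next, write

$$U(-t_n)(y_k-y_n)=(U(\tau)-I)y_0+(U(\tau)-I)(w_n-w_0)+U(\tau)(w_k-w_n).$$

By (4.1), (4.3), (4.4) and $N\ge432$,

$$\|y_k-y_n\|\ge\Big(\frac13-24h_0-12h_0\Big)m(\tau)\ge\frac{m(\tau)}4. \tag{4.5}$$

Because $t_n\to\infty$, it follows that $\{y_n\}$ has no strongly convergent subsequence. Moreover, (4.4) and (4.5) give

$$|h_n-h_k|\le4h_0\|y_k-y_n\|,\quad\forall n,k\ge0. \tag{4.6}$$

**Step 4. The mapping.** Using McShane's extension formula [17], define

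$$g(x)=\min\Big\{h_0,\ \inf_{n\ge0}\big(h_n+4h_0\|x-y_n\|\big)\Big\},\qquad Ax=-g(x)Rx.$$

The function $g$ is $4h_0$-Lipschitz, and $g(y_n)=h_n$ by (4.6). It is positive everywhere, since $g(x)=0$ would force a subsequence of $\{y_n\}$ to converge strongly to $x$. By (4.3), $g(x)=h_0$ when $\|x\|\ge3$.

If $\|x\|\ge3$ and $\|y\|\ge3$, then $\|Ax-Ay\|\le h_0\|x-y\|$. Otherwise we may assume $\|y\|\le3$, and then

$$\|Ax-Ay\|\le g(x)\|x-y\|+|g(x)-g(y)|\,\|y\|\le13h_0\|x-y\|.$$

So $A$ is $L$-Lipschitz with $L=13h_0\le\mu$.

Since $\langle y-x,Rx\rangle=\langle y-x,Ry\rangle$ and $g>0$, the numbers $\langle y-x,Ax\rangle$ and $\langle y-x,Ay\rangle$ have the same sign. Thus $A$ is pseudo-monotone. Finally, $VI(H,A)=A^{-1}(0)=\ker R=\{0\}$.

**Step 5. The iterates.** Run Algorithm 1 from $x_0,y_0$ with $\lambda_0=\lambda_1=1$. As $L\le\mu$, Lemma 3.1 gives $\lambda_n=1$ for all $n$. As $C=H$, we have $y_n=x_n-Ay_{n-1}$, and hence $T_n=H$. Since $Ay_n=-h_nRy_n$, induction shows that the algorithm generates exactly the sequences (4.2). The stopping test of [5] requires two consecutive points $y_n$ to coincide, which (4.5) excludes.

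We have $y_n(1)=e^{it_n}w_n(1)$ and $w_0(1)=1$. So (4.2) and (4.3) give, for $n\ge1$,

$$|x_n(1)-e^{it_n}|\le\sqrt2\,\big(\|x_n-y_n\|+\|w_n-w_0\|\big)\le14\sqrt2\,h_0<\frac1{10}.$$

Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, both $1$ and $-1$ are cluster points of $\{e^{it_n}\}$. Hence $\{x_n(1)\}$ diverges, and $\{x_n\}$ has no weak limit. Every weak cluster point $z$ satisfies $|z(1)|\ge9/10$, so $z\notin VI(H,A)$. ∎

**Remark 4.2.** The error in [5] lies in the proof of its Lemma 3.4. That proof chooses vectors $v_{n_k}$ with $\langle v_{n_k},Ay_{n_k}\rangle=1$ and passes to the limit as though $\varepsilon_kv_{n_k}\to0$. But $\|v_{n_k}\|\ge1/\|Ay_{n_k}\|$, so the passage is unjustified when $Ay_{n_k}\to0$. In our example $\|Ay_n\|\le2h_n\to0$, and the conclusion of that lemma fails.

## 5. CONCLUSION

The weak convergence theorem of [5] does not hold under (A1)–(A4) alone. Under those hypotheses, and for $0<\mu<\sqrt2/(3\delta)$, one inequality identifies the only way in which it can fail. Adding (A5) restores the conclusion on this wider parameter range. This covers monotone mappings, sequentially weakly continuous mappings and finite-dimensional spaces. Theorem 4.1 shows that (A5) cannot simply be dropped, even in a Hilbert space and however small $\mu$ is.

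## REFERENCES

[1] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Matecon 12 (1976), 747–756.

[2] L.D. Popov, A modification of the Arrow–Hurwicz method for searching for saddle points, Mat. Zametki 28 (1980), 777–784.

[3] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318–335.

[4] Y.V. Malitsky, V.V. Semenov, An extragradient algorithm for monotone variational inequalities, Cybern. Syst. Anal. 50 (2014), 271–277.

[5] P. Sunthrayuth, H. ur Rehman, P. Kumam, A modified Popov's subgradient extragradient method for variational inequalities in Banach spaces, J. Nonlinear Funct. Anal. (2021).

[6] P.T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, J. Optim. Theory Appl. 176 (2018), 399–409.

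[7] P.T. Vuong, A note on the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, J. Optim. Theory Appl. 185 (2020), 300–301.

[8] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020), 491–508.

[9] M. Wang, H. Liu, J. Yang, A reconsideration of quasimonotone variational inequality problems, arXiv:2506.09389 (2025).

[10] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004), 229–251.

[11] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, On the convergence of single-call stochastic extra-gradient methods, arXiv:1908.08465 (2019).

[12] F. Orabona, Last-iterate convergence of optimistic multiplicative weight update, arXiv:2606.11773 (2026).

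[13] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

[14] I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.

[15] Y.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: A.G. Kartsatos (Ed.), Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50, Marcel Dekker, New York, 1996.

[16] K. Aoyama, F. Kohsaka, Strongly relatively nonexpansive sequences generated by firmly nonexpansive-like mappings, Fixed Point Theory Appl. 2014 (2014), 95.

[17] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934), 837–842.
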